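\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\BIBD}{\mathrm{BIBD}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\re}{Re}

\title{\textbf{\Large Compressed sensing with random columns of an incoherent matrix}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bryant, Colbourn, Horsley and \'O Cath\'ain showed that matrices with $n$ rows built from block designs and Hadamard matrices cannot recover every vector of sparsity $\sqrt{2n}$, and argued heuristically that the failures are rare. We prove that in any matrix of small coherence the obstructions are so rare that a random deletion of columns removes all of them.

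Let $\Phi$ be any $n\times N$ matrix with unit columns and coherence $O(n^{-1/2})$. Suppose that $M\geq 2n$ and $N\geq M(M/n)^{\gamma}$ for a fixed $\gamma>0$. Then, with high probability, $M$ random columns of $\Phi$ recover every vector of sparsity $cn/\log(M/n)$ by $\ell_1$-minimisation. This order is optimal, and no assumption is made on the norm of $\Phi$. If also $M\geq n^{1+\gamma}$, these columns satisfy the restricted eigenvalue inequality of a Gaussian matrix, up to constants. For a Steiner system with block size $k$ and arbitrary Hadamard matrices, deleting each column with probability $\epsilon\leq\frac12$ gives, with high probability, recovery of every vector of sparsity $c\epsilon n/\log^2(k/\epsilon)$.
\end{abstract}

\section{Overview}

The founding results of compressed sensing \cite{CRT,Donoho} show that, with high probability, an $n\times M$ Gaussian matrix recovers every vector of sparsity $cn/\log(M/n)$ by $\ell_1$-minimisation. No matrix does better by more than a constant factor. Deterministic matrices are usually analysed through their \emph{coherence} $\mu$, the largest inner product between two normalised columns. Designs, codes and character sums all give $\mu=O(n^{-1/2})$, but this guarantees recovery only up to sparsity of order $1/\mu$, that is, of order $\sqrt n$.

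A few special constructions pass this square-root bound. The first is due to Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK}, and K\"ummerle and Mixon \cite{KM} have recently reached sparsity $n^{2/3-o(1)}$. For many incoherent matrices, however, the bound is the truth. This holds for the Steiner frames of \cite{FMT} and for the matrices built from designs in \cite{BO} (see Construction \ref{con} below). Bryant, Colbourn, Horsley and \'O Cath\'ain \cite{BCHO} proved that the latter fail on some vectors of sparsity $\sqrt{2n}$. Yet in their simulations the same matrices performed about as well as Gaussian ones, and they proposed that the unrecoverable vectors are rare.

We prove a strong form of this rarity for every incoherent matrix, and use it to obtain uniform recovery guarantees. All matrices below have unit columns.

\begin{enumerate}
\item In Section \ref{delSec} we keep each of the $N$ columns of a matrix $\Phi$ of coherence $\mu$ independently with probability $p$, where $1/N\leq p<1$. Theorem \ref{REthm} shows that, with probability at least $1-N^{-2}$, every vector $z$ supported on the surviving columns satisfies
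\[
\|\Phi z\|_2^2\;\geq\;\frac{1-p}{800}\left(\|z\|_2^2-\frac{C\mu^2\log^2N}{\log(1/p)}\,\|z\|_1^2\right).
\]
The classical coherence estimate has $\mu$ in place of $\mu^2$.

\item In Section \ref{gaussSec} we take $\mu=O(n^{-1/2})$, $M\geq 2n$ and $N\geq M(M/n)^\gamma$ for a fixed $\gamma>0$. Theorem \ref{mainThm} shows that, with high probability, $M$ random columns of $\Phi$ recover every vector of sparsity $cn/\log(M/n)$. If also $M\geq n^{1+\gamma}$, recovery is as stable under noise as for a Gaussian matrix, up to constants.

\item For a $\BIBD(v,k,1)$ and any Hadamard matrices, Corollary \ref{designCor} shows that deleting each column with probability $\epsilon\leq\frac12$ gives, with high probability, uniform recovery at sparsity $c\epsilon n/\log^2(k/\epsilon)$. In Section \ref{upperSec} we show that no deletion of a proportion $\epsilon<\frac13$ of the columns gives sparsity $3\epsilon n+\sqrt{2n}$.
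\end{enumerate}

Random columns have been studied in two other settings. In the first, the support of the signal is random. Tropp \cite{Tropp} showed that fewer than $cn/\log N$ random columns of an incoherent tight frame are well conditioned, and Gaussian phase transitions are now known for many such frames \cite{Proj}. These results concern most supports. Here we keep many more than $n$ columns and recover the vectors on every small support among them.

In the second setting the columns are independent random vectors and one proves the restricted isometry property. This gives the optimal order when the marginals of a column are subgaussian \cite{Vershynin}. It loses a logarithm for subexponential marginals \cite{ALPT}, and a power of $M/n$ when only finitely many moments are bounded \cite{GLPT}. We assume nothing about marginals. For the design matrices the restricted isometry property is in fact false beyond sparsity $2\sqrt{2n}$, however $2n$ or more columns are chosen (Proposition \ref{noRIP}).

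The proof starts from a simple identity. If $E=\Phi^*\Phi-I$, then a null vector satisfies $z=-Ez$, and the entries of $E$ are at most $\mu$. Vectors of the form $Ez$ have few possible approximations, so their large coordinates cannot avoid a random set of deleted columns. The deleted columns thus play the part of the randomly sampled rows in the work of Rudelson and Vershynin \cite{RV}. A variational argument then passes from null vectors to all vectors, with no loss depending on the norm of $\Phi$. The conclusion is similar in spirit to results of Rudra and Wootters \cite{RW}, who improved the list-decodability of codes by random operations.

Our choice of columns is random, and we do not know an explicit choice with the same properties.

\section{Preliminaries}

Logarithms are natural, and $c,C$ denote positive constants, absolute unless stated otherwise, whose values may change from line to line. Matrices and vectors may be real or complex. We write $[N]=\{1,\ldots,N\}$, and $e_1,\ldots,e_N$ for the standard basis.

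Throughout, $\Phi$ is an $n\times N$ matrix with $N\geq2$ unit columns, and $\mu\in(0,1]$ is an upper bound for its coherence. Thus
\[
E=\Phi^*\Phi-I
\]
is Hermitian with entries of magnitude at most $\mu$, and $\|Ex\|_\infty\leq\mu\|x\|_1$ for every $x$. For $A\subseteq[N]$ we write $\Phi_A$ for the submatrix formed by the columns in $A$. We identify vectors indexed by $A$ with vectors in $\C^N$ supported on $A$.

A matrix $\Psi$ has the \emph{$(\ell_1,t)$-recovery property} if every vector $x$ with at most $t$ non-zero entries is the unique vector of least $\ell_1$-norm with image $\Psi x$. This holds if and only if $\|z_S\|_1<\frac12\|z\|_1$ for every non-zero null vector $z$ and every set $S$ of at most $t$ coordinates \cite[Theorem 4.5]{FR}. In particular, a non-zero null vector with at most $s$ non-zero entries forces $t<s/2$.

A $\BIBD(v,k,1)$, or Steiner system, is a set of $v$ points with a family of $k$-subsets, called blocks, such that every pair of points lies in exactly one block. We assume $2\leq k<v$. Each point lies in $r=(v-1)/(k-1)$ blocks.

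\begin{construction}[\cite{BO,BCHO}]\label{con}
Take a $\BIBD(v,k,1)$ with $n$ blocks. For each point $P$ choose a complex Hadamard matrix $H_P$ of order $r$, that is, a matrix with entries of magnitude $1$ and orthogonal rows. The matrix $\Phi$ has one row for each block and $r$ columns for each point. In the columns belonging to $P$, the $r$ blocks through $P$ carry the $r$ rows of $r^{-1/2}H_P$, and all other entries are zero.
\end{construction}

Two columns belonging to the same point are orthogonal, and the supports of two columns belonging to different points share one row. Since $n=vr/k$ and $r/2\leq v/k\leq r$, we have
\begin{equation}\label{params}
N=kn,\qquad \mu=1/r,\qquad n\leq r^2\leq 2n.
\end{equation}

The next lemma is standard. It converts a restricted eigenvalue inequality into a recovery guarantee. Let $\sigma_t(x)$ be the $\ell_1$-norm of $x$ after its $t$ largest entries are removed.

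\begin{lemma}\label{recLemma}
Suppose that $\alpha,\tau>0$ and $\|\Psi z\|_2^2\geq\alpha(\|z\|_2^2-\tau\|z\|_1^2)$ for all $z$. Let $1\leq t\leq 1/(16\tau)$ and $\|\Psi x-y\|_2\leq\eta$. If $\hat x$ has least $\ell_1$-norm subject to $\|\Psi\hat x-y\|_2\leq\eta$, then
\[
\|\hat x-x\|_2\leq\frac{4\eta}{\sqrt\alpha}+\frac{\sigma_t(x)}{\sqrt t}.
\]
\end{lemma}

\begin{proof}
Put $z=\hat x-x$, so that $\|\Psi z\|_2\leq2\eta$. From $\|\hat x\|_1\leq\|x\|_1$ we get $\|z\|_1\leq2\sqrt t\,\|z\|_2+2\sigma_t(x)$. Hence
\[
\|z\|_2\leq\frac{\|\Psi z\|_2}{\sqrt\alpha}+\sqrt\tau\,\|z\|_1\leq\frac{2\eta}{\sqrt\alpha}+\frac12\|z\|_2+\frac{\sigma_t(x)}{2\sqrt t}.\qedhere
\]
\end{proof}

\section{Upper bounds on performance}\label{upperSec}

We first record two things that deleting columns from Construction \ref{con} cannot achieve. The case $\epsilon=0$ of the first is the bound of \cite{BCHO} for these designs.

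\begin{proposition}\label{upper}
Let $\Phi$ be obtained from Construction \ref{con}, let $0\leq\epsilon<\frac13$, and let $|A|\geq(1-\epsilon)N$. If $\Phi_A$ has the $(\ell_1,t)$-recovery property, then $t<3\epsilon n+\sqrt{2n}$.
\end{proposition}

\begin{proof}
Let $m=\lfloor3\epsilon r\rfloor+2$, so that $m\leq r+1\leq v$, and let $U$ be a uniformly random set of $m$ points. The expected number of columns of $\Phi_A$ belonging to $U$ is at least $(1-\epsilon)mr$.

Three random distinct points lie in a common block with probability $(k-2)/(v-2)\leq1/r$. By the Bonferroni inequalities, the expected number of blocks meeting $U$ is therefore at most
\[
mr-\binom m2+\frac1r\binom m3\leq mr-\frac{m(m-1)}3<(1-\epsilon)mr.
\]
So for some $U$ the columns of $\Phi_A$ belonging to $U$ outnumber the rows on which they are supported. This gives a null vector with at most $mr\leq3\epsilon r^2+2r$ non-zero entries. Hence $t<\frac32\epsilon r^2+r$, and \eqref{params} completes the proof.
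\end{proof}

\begin{proposition}\label{noRIP}
Let $\Phi$ be obtained from Construction \ref{con}, let $A\subseteq[N]$, and let $s$ be an integer with $1\leq s\leq|A|r/n$. Then some unit vector $z$ with $s$ non-zero entries has $\|\Phi_Az\|_2^2\geq s/r$.
\end{proposition}

\begin{proof}
Some row of $\Phi_A$ has at least $|A|r/n$ entries of magnitude $r^{-1/2}$. On $s$ of the corresponding columns, give $z$ the magnitude $s^{-1/2}$ and the conjugate phases.
\end{proof}

If $|A|\geq2n$ we may take $s=2r$. So $\Phi_A$ is not a restricted isometry of order $2r$ with any constant $\delta<1$. For this reason the estimates below are one-sided.

\section{Approximating the vectors $Ex$}\label{approxSec}

We show that every vector $Ex$ with $\|x\|_1=1$ can be approximated, at every scale, by a member of a small set that depends only on $\Phi$. The tool is the method of multiplicative weights \cite{Littlestone}. Its use for covering numbers goes back at least to Zhang \cite{Zhang}, and Burstein, Iosevich and Krause \cite{BIK} have recently used entropic descent to study randomly sampled rows. We claim no novelty for the technique, but we prove the form that we need.

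Put $J=\lceil\log_2N\rceil+8$ and $u_j=2^{-j}\mu$ for $0\leq j\leq J$, so that $u_J\leq\mu/(256N)$. Define
\[
\ell(m)=m\log\left(e+\frac{4eN}m\right)\quad(m>0),\qquad \ell(0)=0.
\]
The function $\ell$ is increasing, and for $m\geq1$,
\begin{equation}\label{ellBounds}
\max\{m,\log(10N)\}\leq\ell(m)\leq m\log(14N).
\end{equation}
For $\|x\|_1=1$, put $h(x)=\sum_a|x_a|\log(2N|x_a|)$. The entropy of a distribution on $[N]$ lies between $0$ and $\log N$, so $\log2\leq h(x)\leq\log(2N)$.

\begin{lemma}\label{approx}
There are sets $\Y_{j,m}\subseteq\C^N$, for integers $0\leq j\leq J$ and $m\geq0$, with $\Y_{j,0}=\{0\}$ and $|\Y_{j,m}|\leq e^{\ell(m)}$, such that the following holds. For every $x$ with $\|x\|_1=1$ there are integers $m_j\geq0$ and vectors $y_j\in\Y_{j,m_j}$ with
\[
\|Ex-y_j\|_\infty\leq u_j\quad(0\leq j\leq J)\qquad\text{and}\qquad\sum_{j=0}^Jm_ju_j^2\leq64\mu^2h(x).
\]
\end{lemma}

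\begin{proof}
Let $\Omega=\{\pm1,\pm\mathrm i\}$. For a probability distribution $\pi$ on $[N]\times\Omega$, write $\bar\pi=\sum_{b,\omega}\pi(b,\omega)\,\omega e_b$. For $w\in\C^N$, let $\pi_w$ be the distribution with
\[
\pi_w(b,\omega)\ \text{ proportional to }\ \exp\big(\re(\omega\,w^*Ee_b)\big),
\]
and put $y(w)=2E\bar\pi_w$. Then $\pi_0$ is uniform and $y(0)=0$.

Let $\eta_j=u_j/(4\mu^2)$. Let $\Y_{j,m}$ consist of the vectors $y(\eta_jg)$, where $g$ is a sum of $m$ vectors, not necessarily distinct, from $\{\sigma e_a:\sigma\in\Omega,\ a\in[N]\}$. Then $|\Y_{j,m}|\leq\binom{4N+m}m\leq e^{\ell(m)}$.

Given $x$, define a distribution $\rho$ by $\rho(b,\omega)=\frac14\big(|x_b|+\re(\bar\omega x_b)\big)$. Then $\bar\rho=x/2$. Write $D(w)=\sum\rho\log(\rho/\pi_w)\geq0$ for the relative entropy. Since $\sum_\omega\rho(b,\omega)=|x_b|$ and $\rho(b,\omega)\leq|x_b|/2$, we have $D(0)\leq h(x)$.

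Start with $w=0$ and perform stages $j=0,1,\ldots,J$. In stage $j$, as long as some coordinate $a$ has $|(Ex-y(w))_a|>u_j$, choose $\sigma\in\Omega$ with $\re\big(\bar\sigma(Ex-y(w))_a\big)\geq u_j/2$ and replace $w$ by $w'=w+\eta_j\sigma e_a$.

Consider one such step, and put $f(b,\omega)=\re(\bar\sigma\omega E_{ab})$. Then $|f|\leq\mu$, the distribution $\pi_{w'}$ is proportional to $\pi_we^{\eta_jf}$, and
\[
\Ex_\rho f-\Ex_{\pi_w}f=\tfrac12\re\big(\bar\sigma(Ex-y(w))_a\big)\geq u_j/4.
\]
By Hoeffding's lemma,
\[
D(w')-D(w)=\log\Ex_{\pi_w}e^{\eta_jf}-\eta_j\Ex_\rho f\leq-\frac{\eta_ju_j}4+\frac{\eta_j^2\mu^2}2=-\frac{u_j^2}{32\mu^2}.
\]
So every stage ends. If stage $j$ takes $n_j$ steps, then $\sum_jn_ju_j^2\leq32\mu^2h(x)$.

Let $y_j$ be the value of $y(w)$ at the end of stage $j$, so that $\|Ex-y_j\|_\infty\leq u_j$. Because $\eta_i=2^{j-i}\eta_j$, we have $y_j\in\Y_{j,m_j}$ with $m_j=\sum_{i\leq j}2^{j-i}n_i$. Finally,
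\[
\sum_jm_ju_j^2=\sum_in_iu_i^2\sum_{j\geq i}2^{-(j-i)}\leq64\mu^2h(x).\qedhere
\]
\end{proof}

\begin{remark}
The lemma already shows that sparse null vectors are rare. Suppose that $\Phi z=0$ and that $z$ has $s$ non-zero entries, each of magnitude $1/s$. Then $Ez=-z$, so the support of $z$ can be read off from $y_j$, where $\frac1{4s}\leq u_j<\frac1{2s}$. Hence there are at most $\exp(C\mu^2s^2\log^2N)$ such supports. Each survives a random deletion of half the columns with probability $2^{-s}$. So it is unlikely that any survives when $s\leq c\mu^{-2}/\log^2N$. The next section extends this calculation to all vectors.
\end{remark}

\section{Random deletion of columns}\label{delSec}

Throughout this section $1/N\leq p<1$ and $\Lambda=\log(1/p)$.

\subsection{Typical sets}

Call a set $A\subseteq[N]$ \emph{$p$-typical} for $\Phi$ if
\begin{equation}\label{typical}
\Lambda\,|T\cap A|\leq2\sqrt p\,|T\setminus A|+12\,\ell(m)
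\end{equation}
for every set of the form $T=\{a:|y_a|>s\}$, where $s>0$, $0\leq j\leq J$, $m\geq0$ and $y\in\Y_{j,m}$. This is the only property of a random set that we use.

\begin{lemma}\label{typLemma}
If $A$ contains each element of $[N]$ independently with probability $p$, then $A$ is $p$-typical with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
For a fixed set $T$,
\[
\Ex\Big[p^{-|T\cap A|/2}\,(1+\sqrt p)^{-|T\setminus A|}\Big]=\left(\sqrt p+\frac{1-p}{1+\sqrt p}\right)^{|T|}=1.
\]
Since $\log(1+\sqrt p)\leq\sqrt p$, Markov's inequality shows that \eqref{typical} fails with probability at most $e^{-6\ell(m)}$.

If $m=0$ then $T$ is empty and \eqref{typical} holds. Each vector $y$ gives at most $N$ non-empty sets $T$. By \eqref{ellBounds}, the total probability of failure is at most
\[
(J+1)N\sum_{m\geq1}e^{-5\ell(m)}\leq(J+1)N(10N)^{-4}\sum_{m\geq1}e^{-m}\leq N^{-2}.\qedhere
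\]
\end{proof}

The large coordinates of $Ex$ cannot concentrate on a typical set.

\begin{lemma}\label{levels}
Let $A$ be $p$-typical, let $\|x\|_1=1$ and $\lambda\geq0$, and put $\xi_a=\max\{|(Ex)_a|-\lambda,0\}$. Let $m_0,\ldots,m_J$ be given by Lemma \ref{approx}. Then
\begin{itemize}
\item[(i)] for $0\leq j\leq J$,
\[
\Lambda\,\big|\{a\in A:\xi_a>4u_j\}\big|\leq2\sqrt p\,\big|\{a\notin A:\xi_a>2u_j\}\big|+12\,\ell(m_j);
\]
\item[(ii)] $\displaystyle\sum_{a\in A}\xi_a^2\leq\frac{50\sqrt p}\Lambda\sum_{a\notin A}\xi_a^2+\frac{C\mu^2\log^2N}\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
The set $T=\{a:|(y_j)_a|>\lambda+3u_j\}$ contains $\{a:\xi_a>4u_j\}$ and is contained in $\{a:\xi_a>2u_j\}$. So (i) follows from \eqref{typical}.

For (ii), note that $\xi_a\leq\mu=u_0$. Hence either $\xi_a\leq4u_J$, or $4u_j<\xi_a\leq8u_j$ for some $j$. This gives the first of the following inequalities, and summing a geometric series gives the second:
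\[
\xi_a^2\leq16u_J^2+64\sum_{j:\ \xi_a>4u_j}u_j^2,\qquad\qquad\sum_{j:\ \xi_a>2u_j}u_j^2\leq\frac{\xi_a^2}3.
\]
Multiplying (i) by $64u_j^2/\Lambda$ and summing over $j$, we obtain
\[
\sum_{a\in A}\xi_a^2\leq16Nu_J^2+\frac{128\sqrt p}{3\Lambda}\sum_{a\notin A}\xi_a^2+\frac{768}\Lambda\sum_ju_j^2\,\ell(m_j).
\]
By \eqref{ellBounds} and Lemma \ref{approx}, the last sum is at most $64\mu^2\log(2N)\log(14N)$. Also $16Nu_J^2\leq\mu^2\leq\mu^2(\log N)/\Lambda$, because $p\geq1/N$. This proves (ii).
\end{proof}

\subsection{A restricted eigenvalue inequality}

If $\Phi z$ is small but not zero, then $Ez=\Phi^*\Phi z-z$ need not be close to $-z$, since $\Phi$ may have large norm. We avoid this difficulty by minimising a quadratic form in which the deleted columns remain available, at a cost. For a minimiser $x$, the magnitudes of the entries are determined exactly by those of $Ex$.

\begin{theorem}\label{REthm}
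Let $A$ be $p$-typical for $\Phi$, and let $\alpha\in(0,1)$ satisfy
\begin{equation}\label{alphaCond}
\frac\alpha{(1-\alpha)^2}\leq\frac{\Lambda}{200\sqrt p}.
\end{equation}
Then every vector $z$ supported on $A$ satisfies
\[
\|\Phi z\|_2^2\geq\alpha\left(\|z\|_2^2-\frac{C\mu^2\log^2N}{(1-\alpha)^2\Lambda}\,\|z\|_1^2\right).
\]
In particular, one may always take $\alpha=(1-p)/800$.
\end{theorem}

\begin{proof}
Put $d_a=1-\alpha$ for $a\in A$ and $d_a=2$ for $a\notin A$. Let $B=E+\mathrm{diag}(d_1,\ldots,d_N)$, and define $\lambda\geq0$ by
\[
-\lambda=\min\{x^*Bx:x\in\C^N,\ \|x\|_1\leq1\}.
\]
For $z$ supported on $A$ we have $\|\Phi z\|_2^2-\alpha\|z\|_2^2=z^*Bz\geq-\lambda\|z\|_1^2$. So it suffices to bound $\lambda$. We may assume that $\lambda>0$. Let $x$ be a minimiser; by homogeneity $\|x\|_1=1$.

For $|\omega|=1$ and $s>0$,
\[
(x+s\omega e_a)^*B(x+s\omega e_a)\geq-\lambda(1+s)^2.
\]
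Letting $s\to0$ gives $\re(\bar\omega(Bx)_a)\geq-\lambda$. Hence $|(Bx)_a|\leq\lambda$ for every $a$. On the other hand $x^*Bx=-\lambda\|x\|_1$, which forces $(Bx)_a=-\lambda x_a/|x_a|$ whenever $x_a\neq0$.

Now $(Ex)_a=(Bx)_a-d_ax_a$. So $|(Ex)_a|=\lambda+d_a|x_a|$ if $x_a\neq0$, and $|(Ex)_a|\leq\lambda$ otherwise. In the notation of Lemma \ref{levels}, this says that
\[
\xi_a=d_a|x_a|\qquad\text{for all }a\in[N].
\]
Therefore
\[
0\leq\|\Phi x\|_2^2=x^*Bx+\sum_a(1-d_a)|x_a|^2=-\lambda+\frac\alpha{(1-\alpha)^2}\sum_{a\in A}\xi_a^2-\frac14\sum_{a\notin A}\xi_a^2.
\]
Apply Lemma \ref{levels}(ii) to the sum over $A$. By \eqref{alphaCond}, the resulting coefficient of $\sum_{a\notin A}\xi_a^2$ is at most zero. Hence
\[
\lambda\leq\frac\alpha{(1-\alpha)^2}\cdot\frac{C\mu^2\log^2N}\Lambda,
\]
as required. For the last assertion, note that $\Lambda\geq1-p$, and that $(1-\alpha)^2\geq\frac14$ when $\alpha\leq\frac12$.
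\end{proof}

\subsection{Exact recovery}

For exact recovery we can replace $\log N$ by, essentially, $\log(N\mu^2)$. This matters when the ratio of columns to rows grows more slowly than any power of $n$.

\begin{theorem}\label{exactThm}
Let $A$ be $p$-typical for $\Phi$, and put $L=\log(3+N\mu^2+1/\Lambda)$. Then $\Phi_A$ has the $(\ell_1,t)$-recovery property for all
\[
t\leq\frac c{\mu^2}\min\left\{1,\frac\Lambda{L^2}\right\}.
\]
\end{theorem}

\begin{proof}
Let $z$ be supported on $A$, with $\Phi z=0$ and $\|z\|_1=1$. Put $\beta=\big(\sum_a|z_a|^{3/2}\big)^2$. By H\"older's inequality, $\|z_S\|_1\leq(\beta|S|)^{1/3}$ for every set $S$. So it suffices to prove that
\begin{equation}\label{goal}
\beta\leq C\mu^2\max\{1,L^2/\Lambda\}.
\end{equation}
Taking $S=[N]$ shows that $\beta\geq1/N$. Jensen's inequality, with weights $|z_a|$, shows that $h=h(z)$ satisfies $h\leq\log(2N\beta)$.

Let $\nu(u)=|\{a:|z_a|>u\}|$. We claim that
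\begin{equation}\label{nuBound}
\nu(u)\leq\frac{C\mu^2h}{\Lambda u^2}\log\left(e+\frac{Nu^2}{\mu^2}\right)\qquad\text{for }u\geq4u_J.
\end{equation}
Since $Ez=-z$, we have $\nu(u)=0$ for $u\geq\mu$. Otherwise choose $j$ with $4u_j\leq u<8u_j$, and apply Lemma \ref{levels}(i) with $x=z$ and $\lambda=0$. Here $\xi_a=|z_a|$, which vanishes outside $A$, so $\nu(u)\leq12\,\ell(m_j)/\Lambda$. By Lemma \ref{approx}, $m_j\leq4096\mu^2h/u^2$. The claim follows, because $\ell$ is increasing and $h\geq\log2$.

Now
\[
\sqrt\beta=\frac32\int_0^\infty\sqrt u\,\nu(u)\,du.
\]
As $\nu(u)\leq1/u$, the range $u\leq\beta/36$ contributes at most $\sqrt\beta/2$. On the remaining range $u\geq1/(36N)\geq4u_J$, so \eqref{nuBound} applies. There we also have
\[
\log(e+Nu^2/\mu^2)\leq\log(e+N\beta^2/\mu^2)+2\log(36u/\beta).
\]
Integrating gives
\[
\frac{\sqrt\beta}2\leq\frac{C\mu^2h}{\Lambda\sqrt\beta}\log\left(e+\frac{N\beta^2}{\mu^2}\right).
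\]

Write $b=\beta/\mu^2$. If $b\leq1$ then \eqref{goal} holds. Otherwise
\[
\Lambda b\leq C\log(2N\mu^2b)\log(e+N\mu^2b^2)\leq C(L+\log b)^2.
\]
Put $s=\Lambda b$. Then $\log b\leq L+\log(1+s)$, so $s\leq C(L+\log(1+s))^2$. Since $L\geq1$, this forces $s\leq CL^2$, which is \eqref{goal}.
\end{proof}

\section{Comparison with Gaussian matrices}\label{gaussSec}

\subsection{Recovery at the optimal order}

The bounds of Section \ref{delSec} lose two logarithms and gain the factor $\Lambda$. When few enough columns are kept, the gain cancels one of the losses.

\begin{theorem}\label{mainThm}
Fix $\kappa\geq1$ and $0<\gamma\leq1$. There are constants $c,C>0$, depending only on $\kappa$ and $\gamma$, such that the following holds. Let $n\geq\kappa^2$, and let $\Phi$ be any $n\times N$ matrix with unit columns and coherence at most $\kappa/\sqrt n$. Suppose that
\[
M\geq2n\qquad\text{and}\qquad N\geq M(M/n)^\gamma,
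\]
and let $A$ be a uniformly random set of $M$ columns. Then, with probability at least $1-2/M$, both of the following hold.
\begin{itemize}
\item[(i)] $\Phi_A$ has the $(\ell_1,t)$-recovery property for all $t\leq cn/\log(M/n)$.
\item[(ii)] If $M\geq n^{1+\gamma}$, if $0<\delta<1$, and if $n$ is sufficiently large in terms of $\gamma$ and $\delta$, then
\[
\|\Phi_Az\|_2^2\geq(1-\delta)\left(\|z\|_2^2-\frac{C\log(M/n)}{\delta^2n}\,\|z\|_1^2\right)\qquad\text{for all }z.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We may choose $A$ by first choosing a uniformly random set of $\lceil M(M/n)^\gamma\rceil$ columns, and then choosing $M$ of these. Passing to a submatrix does not increase coherence, so we may assume that $N=\lceil M(M/n)^\gamma\rceil$. Put $\mu=\kappa/\sqrt n$ and $p=M/N$.

A set that contains each column independently with probability $p$ has size $M$ with probability at least $1/(N+1)$, because $M$ is a mode of the binomial distribution. Conditioned on having this size, it is uniformly distributed. By Lemma \ref{typLemma}, the set $A$ therefore fails to be $p$-typical with probability at most $(N+1)/N^2\leq2/M$. Assume that it is $p$-typical.

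We have $\Lambda\geq\gamma\log(M/n)\geq\gamma\log2$ and $N\mu^2\leq2\kappa^2(M/n)^2$. So $L\leq C\log(M/n)$ in Theorem \ref{exactThm}, and (i) follows.

If $M\geq n^{1+\gamma}$, then $\log N\leq C\log(M/n)$ and $\Lambda\geq\gamma^2\log n$. Hence \eqref{alphaCond} holds with $\alpha=1-\delta$ when $n$ is large, and Theorem \ref{REthm} gives (ii).
\end{proof}

Both parts are optimal up to constants. A real $n\times M$ matrix with the $(\ell_1,2t)$-recovery property has $n\geq t\log(M/(4t))/\log9$ \cite[Theorem 10.11]{FR}, and hence $t=O(n/\log(M/n))$. By the theorem of Garnaev and Gluskin \cite[Chapter 10]{FR}, every real $n\times M$ matrix with $M\geq2n$ has a non-zero null vector $z$ with
\[
\|z\|_2^2\geq c\min\left\{1,\frac{\log(M/n)}n\right\}\|z\|_1^2.
\]
These bounds extend to complex matrices by separating the real and imaginary parts of each row.

The inequality in (ii) has the form known for Gaussian matrices \cite{RWY}. Take $\delta=\frac12$ in (ii), and let $1\leq t\leq cn/\log(M/n)$ with $c$ small enough. By Lemma \ref{recLemma}, every signal $x$ is then recovered, under any noise of $\ell_2$-norm at most $\eta$, with
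\[
\|\hat x-x\|_2\leq6\eta+\sigma_t(x)/\sqrt t.
\]

\begin{example}
Fix $d\geq2$ and let $n>d$ be prime. Take as columns the vectors $n^{-1/2}(e^{2\pi\mathrm if(s)/n})_{s\in\mathbb F_n}$, where $f$ runs over the polynomials of degree at most $d$ with $f(0)=0$. There are $n^d$ columns, and Weil's bound gives coherence at most $(d-1)/\sqrt n$. For large $n$, Theorem \ref{mainThm} therefore applies whenever $2n\leq M\leq n^{d-\theta}$, for any fixed $\theta>0$. So coherence $O(n^{-1/2})$ and uniform recovery at the optimal order are compatible at every polynomial aspect ratio.
\end{example}

\subsection{Matrices from designs}

By \eqref{params}, every matrix obtained from Construction \ref{con} satisfies the coherence hypothesis of Theorem \ref{mainThm} with $\kappa=1$. No condition is needed on the design, on the Hadamard matrices, or on the order in which their rows are placed.

\begin{example}
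Let $q\equiv3\pmod4$ be a prime power. Apply Construction \ref{con} to a projective plane of order $q$, using real Paley Hadamard matrices of order $q+1$. Then $n=q^2+q+1$ and $N>n^{3/2}$. Fix $0<\gamma<\frac14$ and choose $M$ columns at random, where $n^{1+\gamma}\leq M\leq n^{3/2-\gamma}$.

The result is a real matrix with $q+1$ non-zero entries in each column. Its coherence $1/(q+1)$ is asymptotically equal to the Welch lower bound $\sqrt{(M-n)/(n(M-1))}$. For large $q$, it satisfies both conclusions of Theorem \ref{mainThm} with probability at least $1-2/M$.
\end{example}

One can also keep nearly all of the columns.

\begin{corollary}\label{designCor}
Let $\Phi$ be obtained from Construction \ref{con}, using any $\BIBD(v,k,1)$ and any Hadamard matrices. Delete each column independently with probability $\epsilon$, where $0<\epsilon\leq\frac12$. With probability at least $1-N^{-2}$, the remaining matrix has the $(\ell_1,t)$-recovery property for all
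\[
t\leq\frac{c\,\epsilon\,n}{\log^2(k/\epsilon)}.
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{typLemma} and Theorem \ref{exactThm} with $p=1-\epsilon$. By \eqref{params}, $\mu^{-2}\geq n$ and $N\mu^2\leq k$. Also $\epsilon\leq\Lambda<1$, so $L\leq\log(3+k+1/\epsilon)\leq2\log(k/\epsilon)$.
\end{proof}

By Proposition \ref{upper}, the dependence on $\epsilon n$ is sharp up to the logarithmic factor when $n^{-1/2}\leq\epsilon\leq\frac14$.

\begin{remark}
The heuristic argument of \cite{BCHO} concerns vectors of sparsity $r\log r$ that have at most $\log r$ non-zero entries at each point. Fisher's inequality gives $k\leq r$. So for large $r$, Corollary \ref{designCor} reaches sparsity $r\log r$ with $\epsilon=C(\log^3r)/r$. After deleting an average of $O(\log^3r)$ of the $r$ columns at each point, all vectors of this sparsity are recovered with high probability, however their entries are distributed among the points.
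\end{remark}

When a fixed proportion of the columns is deleted and $N/n\to\infty$, our guarantee is $cn/\log^2(N/n)$. This falls short of the Gaussian order by one logarithm, and we do not know whether that loss is necessary.

\end{document}
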